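# A short proof of the factorization theorem for reciprocal random fields

Claude

*Autonomous unpublished manuscript*

**Abstract.** Erhardsson proved that the factorizing, global, local, and pairwise reciprocal properties are equivalent for a random field on a finite undirected graph, provided that the field has a positive density with respect to a product of $\sigma$-finite measures. We give a short, self-contained proof. One pair of conditionally independent nodes expresses the density through three of its own sections, and induction on the number of variables does the rest. Neither Möbius inversion nor successive refinement of a factorization is needed. The density need not be continuous, and the only result quoted is Tonelli's theorem.

**Keywords:** Conditional independence; Factorization; Hammersley–Clifford theorem; Random field; Reciprocal chain.

2020 Mathematics Subject Classification: Primary 60G60; Secondary 62H22

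## 1. Introduction

The subject of this note is the equivalence of four reciprocal properties of a random field on a finite graph, under the assumption that the field has a positive density with respect to a product of $\sigma$-finite measures. This is Theorem 3.6 of Erhardsson [7], and we prove it in full by an induction of a few lines. We begin with the earlier work.

Reciprocal processes go back to Bernstein [1] and were put on a rigorous footing by Jamison [12]; for discrete time, see Chay [6]. Carli [5] described reciprocal chains with cyclic boundary conditions as graphical models on a single loop. For a general graph, the factorizing, global, local, and pairwise reciprocal properties relative to a node set $\delta$ were defined in [7]. Each implies the next, so the substance of the equivalence is that the last implies the first.

For $\delta=\emptyset$ this is the theorem of Hammersley and Clifford [11], which has many proofs. The original one uses an algebra of operators that set coordinates to reference values. Besag [2] expands the logarithm of the density in interactions of all orders. Grimmett [9] obtains the interactions by Möbius inversion, and this is the method of Lauritzen [14], Theorem 3.9, for positive continuous densities, and of [7]. It attaches an alternating sum to every set of nodes, inverts the resulting system, and shows that the unwanted sums cancel in groups of four. More recently, Borkar [3] gave a proof based on a criterion for a change of measure to preserve conditional independence, and Kahle and Sullivant [13] gave an algebraic proof for binary variables. (Our description of [3] relies on the method announced in its introduction.)

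The simplest earlier proof known to us, and the closest to ours, is in Grimmett [10], Section 7.1, where the result is stated for finite state spaces and attributed to Brook [4]. It carries along a factorization of the density and visits the non-adjacent pairs one at a time. At each visit it substitutes fixed values in the current factors, so that no factor involves both members of the pair, while the pairs treated earlier remain separated. The proof in [15] likewise refines a factorization by fixing values.

We take from these arguments the device of fixing values. We use it in the form of the classical cross-product identity (see e.g. Geiger et al. [8]): if $g(s,t,z)=h(s,z)k(t,z)>0$, then

$$
g(s,t,z)=\frac{g(a,t,z)\,g(s,b,z)}{g(a,b,z)}. \tag{1.1}
$$

Our observation is that the three functions on the right are *smaller instances of the same problem*. They have fewer variables than $g$, and they inherit its pairwise property, because a product remains a product when a variable is fixed. By induction they factorize, and hence so does $g$.

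The induction step therefore applies (1.1) to a single pair. Unlike the Möbius argument, it needs no formula for the interactions, no inversion lemma, and no regrouping of alternating sums. Unlike the argument in [10], it needs no intermediate factorizations, no substitution inside their factors, and no record of the pairs already separated. The saving over [10] is the smaller of the two, since the underlying identity is the same. The induction also covers general state spaces with one extra sentence, which chooses $(a,b)$ outside a null set.

Section 2 fixes the notation and proves the standard product criterion for conditional independence. Section 3 contains the theorem and its proof, and Section 4 applies it to reciprocal chains. No result of [7], and no form of the Hammersley–Clifford theorem, is used.

## 2. Preliminaries

### 2.1. Undirected graphs

Throughout, $\mathcal G=(V,E)$ is a finite simple undirected graph. A set of nodes is *complete* if any two of its members are adjacent. We write $\mathrm{bd}(\alpha)$ for the set of neighbours of $\alpha$, and $\mathrm{cl}(\alpha)=\mathrm{bd}(\alpha)\cup\{\alpha\}$. The subgraph induced by $U\subset V$ is denoted $\mathcal G_U$.

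For $A,D\subset V\setminus S$, we say that $S$ *separates* $A$ from $D$ if no connected component of $\mathcal G_{V\setminus S}$ meets both $A$ and $D$. Equivalently, $A$ and $D$ are disjoint and every path between them visits $S$.

### 2.2. Random fields

Each node $i$ carries a $\sigma$-finite measure space $(\mathcal X_i,\mathcal B_i,\mu_i)$. In [7] these spaces are Euclidean or countable, but here they may be arbitrary. For $U\subset V$, let $\mathcal X_U$ and $\mu_U$ be the product space and product measure, and let $x_U$ denote a point of $\mathcal X_U$. The space $\mathcal X_\emptyset$ is a single point of mass one.

A *random field* is a random element $X=\{X_i;\,i\in V\}$ of $\mathcal X_V$. We always assume that it has a density $f$ with respect to $\mu=\mu_V$. In particular, no $\mu_U$ is the zero measure. The density of $X_U=\{X_i;\,i\in U\}$ is denoted $f_U$, and all densities are taken to be finite everywhere.

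An identity between measurable functions of $x_U$ holds *a.e.* if it holds outside a $\mu_U$-null set. Tonelli's theorem, applied to the indicator of the exceptional set, gives two facts about such an identity.

* **(N1)** It still holds a.e. when regarded as an identity in $x_W$, for any $W\supset U$.
* **(N2)** If $D\subset U$, then for almost every fixed value of $x_D$ it holds a.e. as an identity in $x_{U\setminus D}$.

### 2.3. Conditional independence

For disjoint $A,B,S\subset V$, we write $X_A\perp X_B\mid X_S$ if

$$
f_{A\cup B\cup S}=\frac{f_{A\cup S}\,f_{B\cup S}}{f_S}\qquad\text{a.e. on }\{f_S>0\}. \tag{2.1}
$$

This is the density form of ordinary conditional independence, so it does not depend on the choice of $\mu$. Integrating out variables in (2.1) shows that the relation persists when $A$ and $B$ are replaced by subsets.

**Lemma 2.1.** *We have $X_A\perp X_B\mid X_S$ if and only if there are measurable functions $h,k$ with values in $[0,\infty)$ such that*

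$$
f_{A\cup B\cup S}(x_A,x_B,x_S)=h(x_A,x_S)\,k(x_B,x_S)\quad\text{a.e.}
$$

*Proof.* Given (2.1), take $k=f_{B\cup S}$, and take $h=f_{A\cup S}/f_S$ on $\{f_S>0\}$ and $h=0$ elsewhere. This works on $\{f_S=0\}$ too, since $f_{A\cup B\cup S}$ has integral zero over that set.

Conversely, put $H=\int h\,d\mu_A$ and $K=\int k\,d\mu_B$. By Tonelli's theorem, $f_{A\cup S}=hK$, $f_{B\cup S}=Hk$, and $f_S=HK$ a.e. Thus $H$ and $K$ are positive and finite a.e. on $\{f_S>0\}$, and (2.1) follows. $\square$

## 3. Reciprocal properties and their equivalence

Fix $\delta\subset V$. Let $\mathbb K^\delta$ consist of the sets $C\subset V$ such that $C\setminus\delta$ is complete, and $(C\setminus\delta)\cup\{\alpha\}$ is complete for every $\alpha\in C\cap\delta$. The following notions are those of [7], Definitions 3.1–3.4.

**Definition 3.1.** The *factorizing*, *global*, *local*, and *pairwise reciprocal properties* of $X$ relative to $\delta$ are, respectively:

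* $F[\delta]$: $f(x)=\prod_{C\in\mathbb K^\delta}\phi_C(x_C)$ a.e., for some measurable $\phi_C:\mathcal X_C\to[0,\infty)$.
* $G[\delta]$: $X_A\perp X_B\mid X_S$ whenever $A,B,S$ are disjoint and $S$ separates $A$ from $B\cup(\delta\setminus S)$.
* $L[\delta]$: $X_\alpha\perp X_{V\setminus\mathrm{cl}(\alpha)}\mid X_{\mathrm{bd}(\alpha)}$ whenever $\alpha\notin\delta$.
* $P[\delta]$: $X_\alpha\perp X_\beta\mid X_{V\setminus\{\alpha,\beta\}}$ whenever $\alpha\notin\delta$ and $\beta\notin\mathrm{cl}(\alpha)$.

**Definition 3.2.** A *gap* is a pair of distinct, non-adjacent nodes that are not both in $\delta$. A measurable function $g$ on $\mathcal X_U$ *splits* at a gap $\{\alpha,\beta\}\subset U$ if

$$
g(x_U)=h(x_{U\setminus\{\beta\}})\,k(x_{U\setminus\{\alpha\}})\quad\text{a.e.} \tag{3.1}
$$

for some measurable $h,k$ with values in $[0,\infty)$.

**Remark 3.1.** A set $C$ belongs to $\mathbb K^\delta$ precisely when each node of $C\setminus\delta$ is adjacent to all other nodes of $C$, that is, when $C$ contains no gap. By Lemma 2.1, $P[\delta]$ says precisely that $f$ splits at every gap.

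We first give the routine implications. They form Theorem 3.2 of [7], and the argument is the usual one, as in [7] and [14].

**Theorem 3.1.** *For any random field on $\mathcal G$ with a density with respect to $\mu$, we have $F[\delta]\Rightarrow G[\delta]\Rightarrow L[\delta]\Rightarrow P[\delta]$.*

*Proof.* $F[\delta]\Rightarrow G[\delta]$: Let $A,B,S$ be as in $G[\delta]$. Let $A'$ be the union of the components of $\mathcal G_{V\setminus S}$ that meet $A$, and put $B'=V\setminus(A'\cup S)$. Then $A\subset A'$, $B\subset B'$, and $A'\cap\delta=\emptyset$. If $C\in\mathbb K^\delta$ contains a node $\alpha\in A'$, then $C\subset\mathrm{cl}(\alpha)\subset A'\cup S$. Otherwise $C\subset B'\cup S$. Grouping the factors of $f$ accordingly, we get $X_{A'}\perp X_{B'}\mid X_S$ from Lemma 2.1, and hence $X_A\perp X_B\mid X_S$.

$G[\delta]\Rightarrow L[\delta]$: For $\alpha\notin\delta$, take $A=\{\alpha\}$, $S=\mathrm{bd}(\alpha)$ and $B=V\setminus\mathrm{cl}(\alpha)$. The required separation holds because $\{\alpha\}$ is a component of $\mathcal G_{V\setminus S}$.

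$L[\delta]\Rightarrow P[\delta]$: For $\alpha\notin\delta$, Lemma 2.1 gives $f(x)=h(x_{\mathrm{cl}(\alpha)})\,k(x_{V\setminus\{\alpha\}})$ a.e. This is a splitting at $\{\alpha,\beta\}$ for every $\beta\notin\mathrm{cl}(\alpha)$. $\square$

We come to the main theorem.

**Theorem 3.2.** *Let $X$ be a random field on a finite simple undirected graph $\mathcal G=(V,E)$, with a positive density $f$ with respect to a product $\mu$ of $\sigma$-finite measures. Then, for every $\delta\subset V$, the properties $F[\delta]$, $G[\delta]$, $L[\delta]$ and $P[\delta]$ are equivalent.*

*Proof.* By Theorem 3.1 and Remark 3.1, it suffices to prove the following claim and apply it with $U=V$ and $g=f$.

> *If $U\subset V$ and a measurable function $g:\mathcal X_U\to(0,\infty)$ splits at every gap in $U$, then $g$ is a.e. a finite product of positive measurable functions of the form $\phi(x_C)$, where $C\subset U$ contains no gap.*

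We use induction on $|U|$. If $U$ contains no gap, then $g$ itself is such a product.

Otherwise, pick a gap $\{\alpha,\beta\}\subset U$, and write $x_U=(s,t,z)$ with $s=x_\alpha$ and $t=x_\beta$. The hypothesis provides finitely many identities (3.1), one for each gap in $U$. Among them is

$$
g(s,t,z)=h(s,z)\,k(t,z)\quad\text{a.e.}
$$

By (N2), for almost every $(a,b)\in\mathcal X_\alpha\times\mathcal X_\beta$, all these identities remain true a.e. when we set $s=a$, or $t=b$, or both. Fix such a pair $(a,b)$. Then, by (N1),

$$
\frac{g(a,t,z)\,g(s,b,z)}{g(a,b,z)}
=\frac{h(a,z)k(t,z)\;h(s,z)k(b,z)}{h(a,z)k(b,z)}
=g(s,t,z)\quad\text{a.e.} \tag{3.2}
$$

The three functions on the left are positive and measurable, and their variables are indexed by the smaller sets $U\setminus\{\alpha\}$, $U\setminus\{\beta\}$ and $U\setminus\{\alpha,\beta\}$. By the choice of $(a,b)$, each splits at every gap in its index set. By induction, each is a.e. a product of the required kind. Such products are closed under multiplication and division, so (3.2) and (N1) show that $g$ is a.e. one as well. $\square$

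**Remark 3.2.** It is enough that $f>0$ a.e., since $f$ may be changed on a null set. The proof also shows that the factors $\phi_C$ can be taken positive.

**Remark 3.3.** For counting measures, any $(a,b)$ will do, and (N1) and (N2) are not needed. In general the choice matters. Let $V=\{1,2\}$ with no edge and $\delta=\emptyset$, and let $\mu_1,\mu_2$ be standard normal distributions. Let $f$ equal $2$ at one point $(a,b)$ and $1$ elsewhere. Then $f$ splits, but with this $(a,b)$ the left side of (3.2) is $1/2$ a.e. The reference point in the Möbius argument, which is left arbitrary in [7], calls for the same care when $f$ is merely measurable.

## 4. Reciprocal chains

We close by recovering the factorization of reciprocal chains with positive density; cf. [7], Theorem 5.2. Let $\mathcal G$ be the path on $V=\{0,1,\dots,n\}$, and let $\delta=\{0,n\}$.

**Definition 4.1.** The field $X$ is a *reciprocal chain* if

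$$
X_m\perp\{X_i;\ i<j\text{ or }i>l\}\mid\{X_j,X_l\}\qquad\forall\,0\le j<m<l\le n. \tag{4.1}
$$

**Theorem 4.1.** *Let $n\ge3$, and let $X$ have a positive density $f$ with respect to $\mu$. Then $X$ is a reciprocal chain if and only if*

$$
f(x)=\phi_n(x_0,x_n)\prod_{i=0}^{n-1}\phi_i(x_i,x_{i+1})\quad\text{a.e.} \tag{4.2}
$$

*for some nonnegative measurable functions $\phi_0,\dots,\phi_n$.*

*Proof.* The gaps are the non-adjacent pairs of the cycle $0,1,\dots,n,0$. For $n\ge3$ this cycle has no triangle, so $\mathbb K^\delta$ consists of the subsets of its edges, and (4.2) is equivalent to $F[\delta]$.

Property $G[\delta]$ implies (4.1), because the component of $m$ in $\mathcal G_{V\setminus\{j,l\}}$ is $\{j+1,\dots,l-1\}$. In turn, (4.1) with $j=m-1$ and $l=m+1$ is $L[\delta]$. Theorem 3.2 completes the proof. $\square$

**Remark 4.1.** Section 5 of [7] also allows $n=2$, but the form (4.2) requires $n\ge3$. For $n=2$ there is no gap, so (4.1) and $F[\delta]$ hold for every density, in agreement with Theorem 3.2. However, the mass function on $\{0,1\}^3$ proportional to $2^{x_0x_1x_2}$ is not of the form (4.2). For a function of that form, the product of the values at the four points of even coordinate sum equals the product at the four points of odd sum. Here the two products differ by a factor $2$.
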